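\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\LW}{\mathtt{LW}}
\newcommand{\UE}{\mathtt{UE}}
\newcommand{\OBJ}{\mathtt{OBJ}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\bad}{\mathrm{bad}}

\begin{document}

\title{Beyond Equilibrium: A Truthful Liquid Payment Auction for Unknown Stochastic Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li et al.\ (KDD 2025) proved that their Liquid Payment Auction maximizes liquid welfare plus user experience and is truthful for sellers with limited stock. Both guarantees concern a pacing equilibrium of a relaxed model, in which traffic is replaced by its expectation and ties do not occur. We obtain both guarantees in the online process itself, up to an unavoidable regret term. There are $n$ sellers, $m$ slots and $T$ requests, drawn independently from an unknown distribution or presented in random order. We assume bounded values, ROI targets in $[1,T]$, divisible exposure, and hard budget and ROI constraints. Our randomized mechanism keeps the original payment rule and is exactly truthful in expectation. With probability $1-\delta$, no coalition has a misreport that benefits all its members even in hindsight, and the objective is within $O(mn^{3/2}\sqrt{T(n\log T+\log(1/\delta))})$ of the hindsight optimum. No smoothness or non-degeneracy condition is needed. For $e^{-T}\le\delta\le 1/T$, the dependence on $T$ and $\delta$ is optimal even without incentive constraints. We also show that truthfulness on every request sequence forces linear regret. We do not claim a polynomial running time.
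\end{abstract}

\section{Introduction}
In the platform-wide marketing service \emph{QuanZhanTui}, each seller declares a budget and a target return on investment (ROI), and the platform distributes all of its traffic in view of these declarations. Li et al.~\cite{LPA} model the sellers as stock-constrained value maximizers and propose the Liquid Payment Auction (LPA). Their main result \cite[Theorems 4.4 and 4.5]{LPA} is that, at a pacing equilibrium, LPA maximizes the platform objective and makes truthful reporting optimal.

That result is proved in a Bayesian relaxation. Sales and payments are replaced by their expectations, and the equilibrium is a function of the request distribution. A platform, however, serves finitely many requests one at a time and does not know their distribution. Li et al.\ treat this case by simulation. Does truthfulness survive while the platform is learning? If so, how much of the objective does it cost?

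\begin{example}[{\sffamily PACING}]\label{ex:pacing}
A seller holds 300 units. The platform expects 600 chances to sell them during the day, half of which are also valuable as organic traffic. It therefore gives her only the other half. If demand dries up at noon, she has sold 150 units. By declaring a stock of 600, she would have sold all 300 at the same ROI. \hfill$\square$
\end{example}

A small shortfall in demand has the same effect on a smaller scale. A seller who is held back, and then fails to sell out, wishes that she had overstated her stock.

\begin{example}[{\sffamily QUOTAS}]
Suppose instead that the platform computes a sales quota for each seller by a truthful rule, and ends the day \emph{exactly} on these quotas. Then it does not matter to a seller when she was held back. The difficulty is that good quotas can be computed only after much of the traffic has been seen. By then that traffic has been allocated, in a way that depends on the reports. \hfill$\square$
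\end{example}

We show how to overcome this difficulty. Throughout, values are bounded, ROI targets lie in $[1,T]$, and exposure is divisible. Our contributions are as follows.
\begin{itemize}
\item We give an online mechanism, \emph{Quota-LPA} (QLPA), for unknown i.i.d.\ or random-order traffic. It is exactly truthful in expectation for sellers with hard constraints. With probability $1-\delta$, it also resists coalitions in hindsight and has regret $O(mn^{3/2}\sqrt{T(n\log T+\log(1/\delta))})$ (Theorem~\ref{thm:main}). No equilibrium is assumed to be reached.
\item In the Bayesian relaxation, we recover the optimality and truthfulness of \cite{LPA} without the no-tie assumption, and extend truthfulness to coalitions (Corollary~\ref{cor:bayes}).
\item For $e^{-T}\le\delta\le 1/T$, no online algorithm has a better dependence on $T$ and $\delta$. Moreover, regret becomes linear if truthfulness is required on every request sequence, or in the expectation form of \cite{LPA} for every unknown distribution (Theorems~\ref{thm:rate} and~\ref{thm:imposs}).
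\end{itemize}
QLPA is centrally coordinated, and it assumes that optima and expectations are computed exactly. Its running time is not addressed here.

\subsection{Related Work}
\textbf{Truthful reporting of budgets and ROI targets} has been studied for value maximizers without a stock limit \cite{Xing,AMP}. For such buyers, Liu, Shen and Wang~\cite{LSW} give a truthful market-clearing mechanism that earns half of the first-best revenue. They also give an online algorithm with $\widetilde O(\sqrt T)$ regret relative to its outcome, but their incentive theorem concerns the offline mechanism. Afiouni and Kroer~\cite{AK} extend first-price pacing equilibria to general pay-your-bid mechanisms and guarantee half of the optimal liquid welfare. Our seller model, objective and payment rule are those of \cite{LPA}, which is the closest work. We know of no earlier online mechanism for that model that is exactly truthful and has sublinear regret.

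\textbf{Online stochastic allocation} admits $\widetilde O(\sqrt T)$ regret when incentives are ignored \cite{AWY,AD}. Our learning stage uses familiar tools: dual prices learned from a sample, random perturbations against ties, and geometrically growing samples \cite{DH,AWY}. Chen, Li and Ye~\cite{CLY} steer an online allocation toward the analytic center of the optimal set, for reasons of fairness. Our use of a barrier is related, but its purpose is to make a target exactly reachable.

\textbf{Mechanism design with online supply} has positive results for identical items \cite{BBR,GMP} and strong negative results for heterogeneous items \cite{DSS}, in models with private valuations. We borrow several ideas from the wider literature. Optimizing over a report-independent range is the maximal-in-range principle \cite{NR}. Truthfulness with high probability appears in \cite{APTT}. A rare event that exposes overstated budgets is used in \cite{BCMX}, and a rare, strictly truthful branch is used in \cite{NST} to make approximate truthfulness exact.

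\section{Problem Formulation}\label{sec:model}
\textbf{Auction process.} There are $n$ sellers, $m\le n$ slots with exposure rates $1=\beta_1\ge\dots\ge\beta_m>0$, and a known number $T\ge2$ of requests. When request $q_t$ arrives, the platform sees the values $v_i(q_t)$ and the user experience metrics $e_i(q_t)$. It then irrevocably chooses an exposure vector $x_t$ in
\[
\F=\Big\{\big(\textstyle\sum_j\beta_jx_{i,j}\big)_{i\in[n]}:\ x_{i,j}\ge0,\ \sum_jx_{i,j}\le1,\ \sum_ix_{i,j}\le1\Big\}.
\]
This is the feasible set of \cite[Theorem 4.4]{LPA}. It allows fractional and empty slots, and is closed under lowering coordinates toward zero. The sales of seller $i$ are $V_i=\sum_tv_i(q_t)x_{i,t}$.

\textbf{Seller model.} Seller $i$ has a private budget $B_i\ge0$ and a private ROI target $\tau_i\in[1,T]$. We describe her type by the stock $S_i=\tau_iB_i$ and the rate $w_i=1/\tau_i$. Her constraints are hard: if she pays $p_i$, her utility is
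\[
\min\{S_i,V_i\}\quad\text{if }p_i\le w_i\min\{S_i,V_i\},\qquad\text{and }-\infty\text{ otherwise}.
\]
Types are reported once, before the first request. The \emph{liquid payment} of a seller who reports $(S_i',w_i')$ is $w_i'\min\{S_i',V_i\}$. This is the payment of LPA. It can be collected as sales occur, and it never violates the constraints of a truthful seller.

\textbf{Information assumptions.} An arbitrary multiset of $T$ requests, unknown to the platform, arrives in uniformly random order. By conditioning on the multiset, this covers independent draws from any unknown distribution $D$. We assume only that $v_i(q)\in[0,1]$ and $\kappa e_i(q)\in[0,1]$, where $\kappa$ is the weight of user experience.

\textbf{Platform objective.} The objective is
\[
\OBJ=\LW+\kappa\cdot\UE=\sum_iw_i\min\{S_i,V_i\}+\kappa\sum_{i,t}e_i(q_t)x_{i,t}.
\]
Its maximum in hindsight is $\OPT\le2mT$, and the \emph{regret} is $\OPT-\OBJ$. Put $d=n+1$. The \emph{outcome} of $x\in\F$ on request $q$ is
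\[
g(x,q)=\Big(\kappa\sum_ie_i(q)x_i,\ v_1(q)x_1,\dots,v_n(q)x_n\Big)\in\R^d,
\]
with coordinates numbered $0,\dots,n$. If the average outcome is $z$, then $\OBJ=T\Phi(z)$, where
\[
\Phi(z)=z_0+\sum_iw_i\min\{S_i/T,z_i\}.
\]
The function $\Phi$ is concave, nondecreasing, and $1$-Lipschitz for the $\ell_1$ norm.

\textbf{Auction design problem.} We seek small regret together with two incentive properties. A \emph{realization} consists of the arrival order and the coins of the mechanism.

\begin{definition}[incentive compatibility]
A mechanism is \emph{IC} if, for every multiset and all reports of the other sellers, truthful reporting maximizes each seller's expected utility. A deterministic map from reports to sales and payments is \emph{group IC} if, whatever the types and the reports of outsiders, no nonempty coalition has a misreport that all its members strictly prefer to truthful reporting. A mechanism is \emph{group IC in hindsight} at a realization if the map obtained by fixing that realization is group IC.
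\end{definition}

\section{Quota Liquid Payment Auction}
In this section $S_i$, $w_i$ and $\Phi$ refer to the reported types. Choices among optimal solutions are made by fixed rules.

\subsection{Auction Rule of QLPA}
\textbf{Parameters.} Given $\delta\in(0,1)$, let
\[
L=\lceil 6n\ln T+\ln(1/\delta)\rceil,\qquad t_k=64n^2L\cdot4^k,\qquad \eps_k=\sqrt{L/t_k}=\frac{2^{-k}}{8n}.
\]
If $T<(3d+3)t_0$, QLPA allocates nothing. Otherwise, let $K$ be the largest integer with $(3d+3)t_K\le T$, and write $N=t_K$ and $\eps=\eps_K$. We will use that $d\le\eps_kt_k$.

\textbf{Rank scores.} Each arriving request receives independent uniform \emph{labels} $\xi_1(q),\dots,\xi_n(q)\in[0,1]$, which we regard as part of the request. For $\lambda\in\R^d$, the score of seller $i$ is
\[
s_i^\lambda(q)=\lambda_iv_i(q)+\lambda_0\kappa e_i(q)+\xi_i(q).
\]
Let $x^\lambda(q)$ assign the slots to the sellers of positive score, in decreasing order of score, with ties broken by index. We say that $q$ is \emph{tied} at $\lambda$ if $0,s_1^\lambda(q),\dots,s_n^\lambda(q)$ are not all distinct. If $q$ is not tied, then $x^\lambda(q)$ is the unique maximizer of $\sum_is_i^\lambda(q)x_i$ over $\F$.

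Let $A$ be a set of requests and let $y\in\sum_{q\in A}g(\F,q)$. Consider the linear program
\begin{equation}\label{eq:lp}
\max\ \sum_{q\in A}\sum_i\xi_i(q)x_{i,q}\qquad\text{s.t.}\quad\sum_{q\in A}g(x_q,q)=y,\quad x_q\in\F\ \ (q\in A).
\end{equation}
By duality there is a multiplier vector $\lambda$ such that, in an optimal solution, each $x_q$ maximizes $\sum_is_i^\lambda(q)x_i$ over $\F$. We say that $\lambda$ \emph{represents} $y$ on $A$.

\textbf{Plans.} The \emph{$i$-key} of $q$ is the pair $(v_i(q),\xi_i(q))$. Pairs are compared lexicographically. A \emph{plan} consists of a vector $\lambda$ and thresholds $h_1,\dots,h_n$, where $h_i$ is the $i$-key of one of the $T$ requests. A request is \emph{reserved} for the first seller $i$ for whom its $i$-key is at least $h_i$. It is \emph{ordinary} if there is no such seller. Let $R_i$ be the set of requests reserved for $i$, let $O$ be the set of ordinary requests, and let $\theta_i$ be the first coordinate of $h_i$. Thus
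\begin{equation}\label{eq:theta}
v_i\le\theta_i\ \text{ on }O,\qquad v_i\ge\theta_i\ \text{ on }R_i.
\end{equation}
The outcome of the plan is $G(q)=g(x^\lambda(q),q)\,\I[q\in O]$. For $i\in[n]$, let $\preceq_i$ order the requests by the pair $(G_i(q),\xi_i(q))$.

\textbf{Good realizations.} The \emph{test sets} of a plan are $R_1,\dots,R_n$, the upper sets of each order $\preceq_i$, and the sets $\{G_0>y\}$. Note that $\{G_i>y\}$ is an upper set of $\preceq_i$. For an interval $I$ of rounds, $\mu_I$ denotes the frequency of a set, or the average of a function, over the requests arriving in $I$. We write $\mu=\mu_{[T]}$. The order and labels are \emph{good} if:
\begin{enumerate}
\item[(G1)] all labels are distinct, and for every $\lambda$ at most $d$ requests are tied;
\item[(G2)] $|\mu_I(A)-\mu(A)|\le\sqrt{L/|I|}$ for every interval $I$ and every test set $A$ of every plan.
\end{enumerate}
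Otherwise they are \emph{bad}. This definition does not involve the reports.

\textbf{Samples.} Let $P_k$ consist of the first $t_k$ requests. For $i=1,\dots,n$ in turn, remove from what is left of $P_k$ the $8\eps_kt_k$ requests of largest $i$-key, and let $h_i^k$ be the smallest of their $i$-keys. (The number $8\eps_kt_k$ is an integer and is at most $t_k/n$.) These thresholds define $R_i^k$, $O^k$ and $\theta_i^k$, and $\mu_{[t_k]}(R_i^k)=8\eps_k$. Define the polytope
\[
Z_k=\frac1{t_k}\sum_{q\in P_k\cap O^k}g(\F,q).
\]
The \emph{plan for} $z\in Z_k$ has the thresholds $h^k$ and a vector $\lambda$ that represents $t_kz$ on $P_k\cap O^k$. We write $Z=Z_K$.

\textbf{Barrier.} Let $b$ be the universal barrier of $Z$ within its affine hull, with $b=0$ if $Z$ is a point. By Nesterov and Nemirovskii~\cite{NN} and Lee and Yue~\cite{LY}, $b$ is smooth on the relative interior of $Z$ and tends to $+\infty$ at the relative boundary. Its restriction $f$ to any line in the affine hull satisfies
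\begin{equation}\label{eq:sc}
f''>0,\qquad |f'''|\le2(f'')^{3/2},\qquad (f')^2\le d\,f''.
\end{equation}

\begin{definition}[main branch]\label{def:main}
The main branch has three steps.
\begin{enumerate}
\item \emph{Learning.} Allocate nothing in the first $t_0$ rounds. For $k=0,\dots,K-1$, take the plan for a maximizer of $\Phi$ on $Z_k$. In rounds $t_k+1,\dots,t_{k+1}$, allocate its ordinary requests by $x^\lambda$ and leave its reserved requests empty. Let $\bar z$ be the average outcome of the first $N$ rounds.

\item \emph{Quotas.} Let $o_0=0$ and $o_i=3\theta_i^K\eps(T-N)$ for $i\in[n]$. Let $\Psi(z)=\Phi(z+o/T)$ and $\Delta=140mn\eps$. Let $z^*$ be the unique maximizer of $\Psi-(\Delta/d)b$ on the relative interior of $Z$. Define
\[
Y_i=Tz_i^*+o_i,\qquad z^+=\frac{Tz^*-N\bar z}{T-N}.
\]
We call $Y_i$ the \emph{quota} of seller $i$. If $z^+\notin Z$, stop allocating. Otherwise take the plan for $z^+$, with outcome $G$.

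\item \emph{Delivery.} For $\ell\ge1$, let $\alpha_\ell=\sqrt{L/\ell}+\eps$ and
\begin{align*}
A_{i,\ell}&=\big\{q:\ \text{at most }4\alpha_\ell N\text{ requests }q'\in P_K\text{ satisfy }q\preceq_iq'\big\},\\
\rho_i(\ell)&=\ell\int_0^1\big(\mu_{[N]}(G_i>y)-\alpha_\ell\big)^+\,dy,\qquad \rho_i(0)=0.
\end{align*}
Consider a round $t>N$, and let $\ell=T-t+1$. If $q_t$ is ordinary, the sellers are \emph{offered} $x^\lambda(q_t)$. If it is reserved for $i$, then seller $i$ alone is offered exposure $1$. The round is \emph{protected} for $i$ if $q_t$ is ordinary and $q_t\notin A_{i,\ell}$. In that case $i$ receives her whole offer. Otherwise she receives the largest part of her offer that yields sales of at most
\[
\big(Y_i-(\text{her sales before round }t)-\rho_i(\ell-1)\big)^+ .
\]
\end{enumerate}
\end{definition}

Once $q_T$ has arrived, the platform knows the multiset. It can then evaluate
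\begin{gather*}
W_i=\sum_tv_i(q_t),\qquad c_i(S)=\frac1T\sum_t\min\{S,v_i(q_t)\},\\
\phi_i=\E\Big[\I[\bad]\big(\min\{S_i,W_i\}-\min\{S_i,V_i\}\big)\Big].
\end{gather*}
Here the expectation is over a fresh order and fresh labels for this multiset, and $V_i$ is the result of the main branch under the given reports.

\begin{definition}[QLPA]
Let $\chi=\delta/(4n)$. QLPA runs the main branch with probability $1-\delta/2$. For each seller $i$, it runs each of the following two branches with probability $\chi$.
\begin{itemize}
\item \emph{Audit of $i$.} Give the top slot to $i$ until her sales equal $S_i$ or the requests end. Allocate nothing else.
\item \emph{Compensation of $i$.} Allocate nothing before round $T$. If $c_i(S_i)>0$, then with probability
\[
\pi_i=\frac{w_i}2+\frac{(1-\delta/2)\,\phi_i}{\chi\,c_i(S_i)}
\]
give $i$ an exposure on $q_T$ that yields sales $\min\{S_i,v_i(q_T)\}$. Allocate nothing else.
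\end{itemize}
In every branch the sellers are charged their liquid payments.
\end{definition}
We check in the proof of Theorem~\ref{thm:main} that $\pi_i\in[0,1]$.

\subsection{Theoretical Motivation}
The quotas maximize a regularized objective over a set that the reports cannot influence, and this makes them truthful. It remains to reach them exactly.

The first obstacle is instability. A slight change in the sample can move the maximizer of $\Phi$ from one end of a face to the other, so the learning stage may have gone far in the wrong direction. The barrier places $z^*$ near the middle of the set of almost optimal points. As a result, $z^*$ can be reached from \emph{any} almost optimal $\bar z$.

The second obstacle is the noise in the remaining traffic. A seller's values may spread over many scales, so a small correction to her sales may involve very many requests. The reserved requests supply corrections at her own scale. The holdback $\rho_i$ leaves room in her quota for all but her largest future offers, so that few offers are cut.

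Finally, delivery may fail on bad realizations. The compensation branch refunds the expected shortfall there. The audit ensures that a seller who overstates her stock in a way that matters must also lower her rate, and the term $w_i/2$ makes this unprofitable.

\section{Theoretical Analysis of QLPA}
\subsection{Truthful and Reachable Quotas}
\begin{theorem}\label{thm:range}
Let $C$ be a convex set, let $Y_1,\dots,Y_n:C\to\R_{\ge0}$ be affine, and let $H:C\to\R$ be concave, all independent of the reports. Suppose that for every report profile a rule chooses a maximizer of
\[
H(c)+\sum_iw_i\min\{S_i,Y_i(c)\}
\]
that has the least $\sum_iY_i(c)^2$ among all maximizers. With sales $Y_i(c)$ and liquid payments, this rule is group IC.
\end{theorem}
\begin{proof}
Suppose that every member of a coalition $J$ strictly gains when the members report $(S_i',w_i')$ in place of their types $(S_i,w_i)$. Let $c$ and $c'$ be the choices before and after the change, with sales $Y_i$ and $Y_i'$. For $i\in J$, a strict gain means that
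\[
Y_i<S_i,\qquad Y_i'>Y_i,\qquad w_i'\min\{S_i',Y_i'\}\le w_iY_i'.
\]
Let $\sigma_i$ be the left derivative of $y\mapsto w_i'\min\{S_i',y\}$ at $Y_i'>0$. If $Y_i'>S_i'$, then $\sigma_i=0$. Otherwise $\sigma_i=w_i'$, and the last inequality gives $w_i'\le w_i$. In both cases $\sigma_i\le w_i$.

Let $c_s=(1-s)c+sc'$. Let $\Gamma(s)$ be the sum of $H(c_s)$ and the terms of the sellers outside $J$ at $c_s$. The function $\Gamma$ is concave. For small $s>0$, optimality of $c$ and of $c'$ gives, respectively,
\begin{align*}
\Gamma(s)-\Gamma(0)+s\sum_{i\in J}w_i(Y_i'-Y_i)&\le0,\\
\Gamma(1-s)-\Gamma(1)-s\sum_{i\in J}\sigma_i(Y_i'-Y_i)&\le0.
\end{align*}
The left sides have a nonnegative sum, by concavity and $\sigma_i\le w_i$. So both vanish, and $c_s$ and $c_{1-s}$ are maximizers for the two profiles. With $\nu(s)=\sum_iY_i(c_s)^2$, the tie-breaking rule gives $\nu(s)+\nu(1-s)\ge\nu(0)+\nu(1)$. This is impossible, because $Y'\ne Y$ makes $\nu$ strictly convex.
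\end{proof}

In the Bayesian relaxation of \cite{LPA}, a policy $x(\cdot)$ has outcome $z=\E_{q\sim D}[g(x(q),q)]$, and the sales of seller $i$ are taken to be $Tz_i$.

\begin{corollary}\label{cor:bayes}
In the Bayesian relaxation with bounded values, for every distribution $D$, ties allowed, there is a group IC rule with liquid payments that exactly maximizes the platform objective.
\end{corollary}
\begin{proof}
The policies form a closed bounded convex subset of $L^2(D;\R^n)$, which is weakly compact. Hence the set $C$ of their outcomes is convex and compact. Apply Theorem~\ref{thm:range} with $Y_i(z)=Tz_i$ and $H(z)=Tz_0$.
\end{proof}

The next lemma is the reason for using a barrier.

\begin{lemma}\label{lem:reflect}
We have $\Psi(z^*)\ge\max_Z\Psi-\Delta$. Moreover, if $y\in Z$ and $\Psi(y)\ge\max_Z\Psi-\Delta$, then $z^*+s(z^*-y)\in Z$ for all $0\le s\le1/(3d+2)$.
\end{lemma}
\begin{proof}
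Take any $y\in Z$ with $y\ne z^*$, and let $f(s)=b(z^*+s(y-z^*))$. Its domain is an open interval containing $[0,1)$. For $s\in(0,1)$, optimality of $z^*$ and concavity of $\Psi$ give $(\Delta/d)(f(s)-f(0))\ge s(\Psi(y)-\Psi(z^*))$. Therefore
\begin{equation}\label{eq:foc}
(\Delta/d)f'(0)\ge\Psi(y)-\Psi(z^*).
\end{equation}
If $f'(s)>0$, then by \eqref{eq:sc} the function $1/f'$ is positive on $[s,1)$ and has derivative at most $-1/d$ there. Hence $f'(s)\le d/(1-s)$ for all $s\in[0,1)$. Taking $s=0$ and using \eqref{eq:foc} proves the first claim.

Now let $\Psi(y)\ge\max_Z\Psi-\Delta$. Then $f'(0)\ge-d$ by \eqref{eq:foc}, while $f'(1/2)\le2d$. Put $\sigma=\sqrt{f''(0)}$. By \eqref{eq:sc}, the function $(f'')^{-1/2}$ is $1$-Lipschitz, so $f''(s)\ge\sigma^2/(1+\sigma s)^2$ for $s\in[0,1)$. Integrating,
\[
3d\ge f'(1/2)-f'(0)\ge\frac{\sigma^2}{2+\sigma}\ge\sigma-2 .
\]
The same Lipschitz property gives $f''(-s)\le\sigma^2/(1-\sigma s)^2$ whenever $0\le s<1/\sigma$ and $-s$ is in the domain. So $f$ cannot tend to infinity at a point of $(-1/\sigma,0]$, and its domain contains this interval. Since $\sigma\le3d+2$ and $Z$ is closed, the second claim follows.
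\end{proof}

\subsection{Properties under Good Realizations}
In this subsection we assume $T\ge(3d+3)t_0$.

\begin{lemma}\label{lem:good}
For every multiset, $\Pr[\bad]\le\chi/(2T^2)$.
\end{lemma}
\begin{proof}
A tie at $q$ is a linear equation in $\lambda$. Its coefficients do not depend on the labels, and its right side is, up to sign, a label of $q$ or a difference of two labels of $q$. For ties at $d+1$ different requests, the right sides have a joint density on $\R^{d+1}$. They lie in the image of the coefficient matrix, which has dimension at most $d$, with probability zero. There are finitely many such systems, so (G1) holds almost surely.

Condition on the set of labeled requests. The order is still uniform. The values of $x^\lambda$ on all requests are determined by the signs of at most $M=Tn^2$ affine functions of $\lambda$. An arrangement of $M$ hyperplanes in $\R^d$ has at most $\sum_{j\le d}2^j\binom Mj\le(2M+1)^d\le T^{2d}$ faces. There are at most $T^n$ threshold vectors, $n+d(T+1)\le T^2$ test sets per plan, and $T^2$ intervals. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, each condition in (G2) fails with probability at most $2e^{-2L}$. Hence
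\[
\Pr[\bad]\le2T^{3n+6}e^{-2L}\le\frac{2\delta}{T^3}\le\frac{\delta}{8nT^2}=\frac{\chi}{2T^2}.\qedhere
\]
\end{proof}

For the next three lemmas, fix a good realization of the main branch and \emph{arbitrary} reports. Both $\Phi$ and $\OPT$ are computed from these reports.

\begin{lemma}\label{lem:transfer}
Let $G$ be the outcome of the plan for $z\in Z_k$, and let $I$ be an interval with $|I|\ge t_k$. Then
\begin{equation}\label{eq:transfer}
|\mu_I(G_0)-z_0|\le3m\eps_k,\qquad|\mu_I(G_i)-z_i|\le3\theta_i^k\eps_k\quad(i\in[n]).
\end{equation}
In particular, $\|\mu_I(G)-z\|_1\le6n\eps_k$. Moreover,
\begin{equation}\label{eq:value}
\OPT/T-32mn\eps_k\le\max_{Z_k}\Phi\le\OPT/T+6n\eps_k.
\end{equation}
\end{lemma}
\begin{proof}
Put $\theta_0^k=m$. By \eqref{eq:theta}, coordinate $i$ of any outcome on a request of $O^k$ lies in $[0,\theta_i^k]$, for $i=0,\dots,n$. Integrating (G2) over level sets shows that, for the outcome $G'$ of any plan with thresholds $h^k$,
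\begin{equation}\label{eq:level}
|\mu_I(G_i')-\mu(G_i')|\le\theta_i^k\eps_k\qquad\text{whenever }|I|\ge t_k.
\end{equation}
By (G1), an optimal solution of \eqref{eq:lp} agrees with $x^\lambda$ on all but $d$ requests. So $|\mu_{[t_k]}(G_i)-z_i|\le\theta_i^kd/t_k\le\theta_i^k\eps_k$. Applying \eqref{eq:level} to $[t_k]$ and to $I$ gives \eqref{eq:transfer}. Since $\mu(G)$ is a feasible average outcome, the case $I=[T]$ gives the upper bound in \eqref{eq:value}.

For the lower bound, let $\lambda'$ represent a hindsight-optimal total outcome on the set of all requests. Let $G'$ be the outcome of the plan $(\lambda',h^k)$. By (G2), $\mu(R_i^k)\le9\eps_k$. So this plan differs from the corresponding solution of \eqref{eq:lp} on at most $d+9n\eps_kT\le10n\eps_kT$ requests. Two outcomes on one request are within $3m$ in $\ell_1$, so $\Phi(\mu(G'))\ge\OPT/T-30mn\eps_k$. Finally, $\mu_{[t_k]}(G')$ belongs to $Z_k$, and by \eqref{eq:level} it is within $2n\eps_k$ of $\mu(G')$ in $\ell_1$.
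\end{proof}

\begin{lemma}\label{lem:learn}
We have $z^+\in Z$.
\end{lemma}
\begin{proof}
We first show that $\bar z\in Z$. Fix $k<K$. We claim that $h_i^k\le h_i^K$ for all $i$. Otherwise, at the first index $i$ where this fails we have $R_i^k\subseteq R_i^K$, whereas (G2) gives
\[
\mu(R_i^k)\ge7\eps_k\ge14\eps>9\eps\ge\mu(R_i^K).
\]
Thus $O^k\subseteq O^K$. The learning stage therefore allocates only requests of $P_K\cap O^K$, and $\bar z\in Z$.

Next we show that $\bar z$ is almost optimal. Phase $k$ has $3t_k$ rounds. By Lemma~\ref{lem:transfer}, its average outcome has $\Phi$-value at least $\OPT/T-38mn\eps_k$. We also have $\sum_{k<K}t_k\eps_k\le N\eps$ and $t_0/N\le2^{-K}=8n\eps$. By concavity of $\Phi$,
\[
\Phi(\bar z)\ge\frac{\OPT}T-2m\frac{t_0}N-\frac{114mn}N\sum_{k<K}t_k\eps_k\ge\frac{\OPT}T-130mn\eps .
\]
Since $0\le\Psi-\Phi\le3n\eps$, the upper bound in \eqref{eq:value} yields $\Psi(\bar z)\ge\max_Z\Psi-\Delta$. Now $z^+=z^*+\frac N{T-N}(z^*-\bar z)$ and $\frac N{T-N}\le\frac1{3d+2}$, so Lemma~\ref{lem:reflect} applies.
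\end{proof}

\begin{lemma}\label{lem:deliver}
Every seller $i$ ends with $V_i=Y_i$. At most $30\eps T$ delivery rounds are ordinary but not protected for $i$.
\end{lemma}
\begin{proof}
\textbf{The holdback.} Let $I$ consist of the last $\ell$ rounds, where $0\le\ell\le T-N$. We claim that
\begin{equation}\label{eq:sandwich}
\sum_{t\in I\text{ protected for }i}G_i(q_t)\ \le\ \rho_i(\ell)\ \le\ \sum_{t\in I}G_i(q_t).
\end{equation}
This is trivial for $\ell=0$, so let $\ell\ge1$. By (G2), $\mu_I$ and $\mu_{[N]}$ differ by at most $\alpha_\ell$ on every upper set of $\preceq_i$. Integrating over the sets $\{G_i>y\}$ gives the right inequality.

The upper set $A_{i,\ell}$ grows as $\ell$ decreases, so it contains no request of a protected round of $I$. If $4\alpha_\ell\ge1$, it contains all requests, and the left sum is empty. Otherwise it contains $\lfloor4\alpha_\ell N\rfloor\ge3\alpha_\ell N$ requests of $P_K$, so $\mu_I(A_{i,\ell})\ge2\alpha_\ell$. Any two upper sets are nested, and therefore
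\[
\mu_I\big(\{G_i>y\}\setminus A_{i,\ell}\big)=\big(\mu_I(G_i>y)-\mu_I(A_{i,\ell})\big)^+\le\big(\mu_{[N]}(G_i>y)-\alpha_\ell\big)^+.
\]
Integrating over $y$ gives the left inequality.

\textbf{No excess.} Call $Y_i$ minus the current sales of $i$ her \emph{deficit}. When delivery starts, the deficit is
\[
Y_i-N\bar z_i=(T-N)(z_i^++3\theta_i^K\eps).
\]
Consider the last unprotected delivery round in which $i$ has positive sales, and let $\ell$ rounds follow it. After that round the deficit is at least $\rho_i(\ell)$. By \eqref{eq:sandwich}, later sales are at most $\rho_i(\ell)$. If there is no such round, her sales during delivery are at most $\sum_{t>N}G_i(q_t)$, which by \eqref{eq:transfer} is at most the initial deficit. In both cases $V_i\le Y_i$.

\textbf{No shortfall.} Consider the last delivery round in which her sales are less than her whole offer would yield, and let $\ell$ rounds follow it. After that round the deficit is at most $\rho_i(\ell)$. By \eqref{eq:sandwich}, later sales are at least $\rho_i(\ell)$. Suppose there is no such round. By \eqref{eq:transfer}, ordinary requests yield at least $(T-N)(z_i^+-3\theta_i^K\eps)$. By (G2), at least $6\eps(T-N)$ delivery rounds are reserved for $i$, and by \eqref{eq:theta} each yields at least $\theta_i^K$. Together these cover the initial deficit. In both cases $V_i\ge Y_i$.

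\textbf{Unprotected rounds.} Consider the delivery rounds with $2^j\le T-t+1<2^{j+1}$. They form an interval of length at most $2^j$, and its ordinary unprotected requests lie in $A_{i,2^j}$. By (G2), $\mu(A_{i,2^j})\le4\alpha_{2^j}+\eps$. By (G2) again, the number of these requests is at most
\[
2^j(4\alpha_{2^j}+\eps)+\sqrt{2^jL}=5\sqrt{2^jL}+5\eps2^j .
\]
The sum over $2^j\le T$ is at most $18\sqrt{TL}+10\eps T\le30\eps T$.
\end{proof}

\subsection{Incentive Compatibility and Regret}
\begin{theorem}\label{thm:main}
Consider the model of Section~\ref{sec:model}, with $v_i,\kappa e_i\in[0,1]$, $\tau_i\in[1,T]$, divisible exposure and hard constraints. For every $\delta\in(0,1)$ and every multiset of requests in random order, and hence for every i.i.d.\ distribution, QLPA has the following properties.
\begin{enumerate}
\item There is an event of probability at least $1-\delta$, not depending on types or reports, on which QLPA is group IC in hindsight.
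\item On the same event, for all truthfully reported type profiles,
\[
\OBJ\ge\OPT-O\Big(mn^{3/2}\sqrt{T\big(n\log T+\log(1/\delta)\big)}\Big),
\]
with an absolute implied constant. For $\delta=1/T$, the expected regret is $O(mn^2\sqrt{T\log T})$.
\item QLPA is IC.
\end{enumerate}
\end{theorem}
\begin{proof}
If $T<(3d+3)t_0\le576n^3L$, nothing is allocated. The incentive claims are then trivial, and the regret is at most $2mT\le48mn^{3/2}\sqrt{TL}$. Assume from now on that $T\ge(3d+3)t_0$. The event in the theorem is that the main branch is run and the order and labels are good. By Lemma~\ref{lem:good}, its probability is at least $1-\delta$.

\textbf{Property 1:} On this event, Lemma~\ref{lem:deliver} shows that sales equal quotas for \emph{all} report profiles. The objects $Z$, $b$, $o$ and $\Delta$ do not depend on the reports. Apply Theorem~\ref{thm:range} to the relative interior of $Z$, with $Y_i(z)=Tz_i+o_i$ and $H(z)=Tz_0-T(\Delta/d)b(z)$. The maximizer $z^*$ is unique, so the tie-breaking condition holds.

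\textbf{Property 2:} Cutting one seller's offer in one round lowers $\kappa\cdot\UE$ by at most $1$. By \eqref{eq:transfer} and Lemma~\ref{lem:deliver},
\[
\kappa\cdot\UE\ge N\bar z_0+(T-N)(z_0^+-3m\eps)-30n\eps T\ge Tz_0^*-33n\eps T.
\]
Since $V_i=Y_i$, we get $\OBJ\ge T\Psi(z^*)-33n\eps T$. Lemma~\ref{lem:reflect}, the inequality $\Psi\ge\Phi$ and \eqref{eq:value} now give
\[
\OBJ\ge\OPT-(140+32+33)\,mn\eps T.
\]
By the choice of $K$, we have $N>T/(12d+12)\ge T/(36n)$. So $\eps\le6\sqrt{nL/T}$, which proves the bound. Outside the event the regret is at most $2mT$, which gives the claim in expectation.

\textbf{Property 3:} Fix seller $i$ and the other reports, and drop the index $i$. For every $S\ge0$ we have
\begin{equation}\label{eq:c}
\min\{S,W\}\le Tc(S).
\end{equation}
Sales never exceed $W$. So Lemma~\ref{lem:good} gives $0\le\phi\le\chi c(S)/(2T)$ for a reported stock $S$, and $\pi\in[0,1]$.

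Let $(S,w)$ be the true type and $(S',w')$ a misreport. Let $V$ and $V'$ be the corresponding sales in the main branch, and put $M=\min\{S,W\}$ and $M'=\min\{S',W\}$. If $M=0$, no report yields positive utility, so let $M>0$. We may assume that the misreport satisfies the true constraint almost surely, since otherwise its expected utility is $-\infty$.

By Property 1, the misreport gains nothing on good realizations of the main branch. In the seller's audit it yields $\min\{M,M'\}\le M$. In the branches of other sellers she receives nothing. Let $X$ and $X'$ be the remaining contributions to her expected utility under the two reports. They come from bad realizations of the main branch and from her compensation branch. We must show that $X'\le X$.

The last request is uniform in the multiset, and $\pi$ depends only on the multiset and the reports. So the definition of $\pi$ gives
\[
X=(1-\delta/2)\Pr[\bad]\,M+\frac{\chi wc(S)}2.
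\]
If $M'=0$, there is no compensation and $X'\le X$. Let $M'>0$. The true constraint in the audit reads
\begin{equation}\label{eq:audit}
w'M'\le w\min\{M,M'\},
\end{equation}
so $w'\le w$. Compensation under the misreport contributes $\chi\pi'c(\min\{S,S'\})$, where $\pi'$ is the corresponding probability. Since $c$ is nondecreasing,
\[
X'\le(1-\delta/2)\,\E\Big[\I[\bad]\big(\min\{S,V'\}-\min\{S',V'\}+M'\big)\Big]+\frac{\chi w'c(S)}2 .
\]
There are two cases.

(a) $S'\le S$. The function $y\mapsto\min\{S,y\}-\min\{S',y\}$ is nondecreasing, and $V'\le W$. So the term multiplying $\I[\bad]$ is at most $M$, and $X'\le X$.

(b) $S'>S$. The term multiplying $\I[\bad]$ is at most $M'$. By \eqref{eq:audit}, \eqref{eq:c} and $w'\ge1/T$,
\[
0\le M'-M\le\frac{w-w'}{w'}M\le(w-w')T^2c(S).
\]
Lemma~\ref{lem:good} then gives $X'-X\le(w-w')\,c(S)\,\big(T^2\Pr[\bad]-\chi/2\big)\le0$.
\end{proof}

For i.i.d.\ requests, the expected regret bound also holds against the Bayesian optimum of \cite{LPA}, summed over the $T$ rounds. Indeed, under the optimal Bayesian policy each $V_i$ has standard deviation at most $\sqrt T$, so that optimum exceeds $\E[\OPT]$ by at most $n\sqrt T$.

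\section{Lower Bounds}
The instances below have one slot, two sellers and $\kappa=1$. Seller 1 has $e_1=0$ and $w_1=1$. Seller 2 has $v_2=0$ and stands for an organic product. We write a request as the pair $(v_1,e_2)$, and let $T$ be a sufficiently large multiple of $12$.

The first bound is a standard fluctuation argument, which we include to show that the rate in Theorem~\ref{thm:main} is the right one.

\begin{theorem}\label{thm:rate}
For $e^{-T}\le\delta\le1/T$, there is an i.i.d.\ instance on which every online algorithm has regret $\Omega(\sqrt{T\log(1/\delta)})$ with probability greater than $\delta$, even if it knows the distribution and the types.
\end{theorem}
\begin{proof}
Let $k=\lfloor\sqrt{T\ln(1/\delta)}/32\rfloor$, so that $\sqrt T\le k\le T/32$, and let $\gamma=k/T$. Let $S_1=T/2$. Each request is \emph{large}, equal to $(1,0)$, or \emph{small}, equal to $(\gamma,\gamma/2)$, with equal probability. Let $H_1$ and $H_2$ count the large requests in the two halves of the horizon. Let $X$ be the sales of seller 1 on small requests in the first half.

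If $H_1+H_2\ge T/2$, the large requests suffice to exhaust her stock, and the regret is at least $X/2$. If $H_1+H_2\le T/2-k$, all requests fit within her stock, and the regret is at least $(\gamma(T/2-H_1)-X)/2$.

By Chebyshev's inequality, $|H_1-T/4|\le\sqrt T/2$ with probability at least $1/2$. In that case one of the two bounds is at least $k/32$, and the first half determines which. Its condition holds if $H_2$ deviates from $T/4$ by at least $2k$ in the appropriate direction. For even $r$ and integer $0\le a\le r/8$, we have $\Pr[\mathrm{Bin}(r,1/2)\ge r/2+a]\ge\frac1{15}e^{-16a^2/r}$ \cite[Proposition 7.3.2]{MV}. Hence the regret is at least $k/32$ with probability at least $\frac1{30}e^{-128k^2/T}\ge\delta^{1/8}/30>\delta$.
\end{proof}

The second bound explains our incentive notions. Part 1 shows that the exceptional event in Theorem~\ref{thm:main} cannot be removed: the problem in Example~\ref{ex:pacing} is unavoidable. Part 2 shows that the expectation form of truthfulness in \cite{LPA} is incompatible with sublinear regret when $D$ is unknown.

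\begin{theorem}\label{thm:imposs}
Consider a possibly randomized online mechanism that is not given $D$ and never violates the reported constraints. Suppose that one of the following holds.
\begin{enumerate}
\item On every fixed request sequence, truthful reporting maximizes expected utility.
\item For every $D$, no misreport that satisfies $\E[p_i]\le w_i\min\{S_i,\E[V_i]\}$ increases $\min\{S_i,\E[V_i]\}$.
\end{enumerate}
Then its expected regret is $\Omega(T)$ on some i.i.d.\ instance.
\end{theorem}
\begin{proof}
Let $D_a$ give probability $a$ to each of $(1,0)$ and $(1,1/2)$, and probability $1-2a$ to $(0,0)$. We compare the stocks $T/3$ and $T$ for seller 1. Under either report, $p_1\le V_1$. We claim that for some $t\ge T/3$, her expected sales $X$ in the first $t$ rounds under $D_{1/3}$ are the same for both reports.

In case 1, let $t=T/3$ and consider a sequence in which all requests after round $t$ are $(0,0)$. Then $V_1\le T/3$, so both types have utility $V_1$ under both reports. The two reports must therefore give the same expected sales. The mechanism is online, so this equality for the first $t$ rounds persists under any continuation.

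In case 2, let $t=T$. For $a\le1/6$ we have $\E[p_1]\le\E[V_1]\le T/3$, so both types have utility $\E[V_1]$ under both reports. The two reports must give the same $\E[V_1]$. These two expectations are polynomials in $a$, so they also agree at $a=1/3$. This proves the claim.

If the stock is $T$, it is optimal to give every nonzero request to seller 1, and each unit withheld costs at least $1/2$. The expected regret is at least $(2t/3-X)/2$.

If the stock is $T/3$, let $H$ and $H'$ count the requests $(1,0)$ and $(1,1/2)$, and let $X'$ be her sales on the latter. Then $\OPT\ge\min\{T/3,H\}+H'/2$, while $\OBJ\le T/3+(H'-X')/2$. Since $\E[X']\ge X-t/3$ and $\E[(T/3-H)^+]\le\sqrt T$, the expected regret is at least $(X-t/3)/2-\sqrt T$.

The two bounds sum to $t/6-\sqrt T=\Omega(T)$.
\end{proof}

\section{Conclusion}
With bounded values and ROI targets, divisible exposure and hard constraints, liquid payments can be exactly truthful while the platform learns its traffic. The high-probability regret has the best possible dependence on $T$ and $\delta$ for $e^{-T}\le\delta\le1/T$. Three questions remain open. We have not optimized the dependence on $n$ and $m$. Our exact delivery uses fractional exposure, and we do not know whether integral assignments suffice. Finally, we do not know whether the barrier and the compensation can be replaced by steps that run in polynomial time while truthfulness stays exact.

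\end{document}
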